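\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,microtype}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathrm{cost}}

\begin{document}
\title{Preference-Informed Fairness Is Always Two Steps Away}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much an arbitrary allocation of scarce resources must change in order to become fair.
Our notion of fairness is \emph{preference-informed individual fairness} (PIIF), which Kim, Korolova, Rothblum and Yona [ITCS 2020] proposed as a common relaxation of individual fairness (IF) and envy-freeness (EF).
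We prove that every allocation can be made exactly PIIF by a lottery that hands out the same items and moves each of them at most \emph{two steps} in the graph of similar individuals.
This holds for every similarity metric, every set of outcomes and all preferences, and the constant two is optimal.
Neither parent notion has such a property: with $n$ individuals, both IF and EF can force the average item to move $\Omega(\log n)$ steps.

Our main theorem adds Pareto efficiency and determines its exact cost.
Suppose that no mutually beneficial trade of range $\rho$ may remain.
The distance that items must be allowed to travel is then exactly $\max\{\rho,1\}+1$ for stochastic-domination preferences, and exactly $\rho+2$ for expected utilities.
The first bound is attained in polynomial time, by an algorithm that has both probabilistic serial and top trading cycles as special cases.
The second extends the Hylland--Zeckhauser existence theorem to populations with a similarity metric.
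Finally, we show that two-step fairness can be enforced online with no knowledge of preferences.
\end{abstract}

\section{Introduction}

Many decisions about individuals distribute something that is in short supply, such as interviews, school seats or apartments.
The institution in charge usually has an allocation in mind before it considers fairness.
That allocation reflects its capacities, its commitments, and its judgment of who is suited to what.
Whether a fairness requirement can be adopted depends on how much of this it leaves intact.

\emph{Individual fairness} (IF) \cite{DHPRZ12} bounds the distance between the outcome distributions of two people by their distance $d(i,j)$ in a similarity metric.
\emph{Envy-freeness} (EF) ignores the metric and asks that everyone like their own distribution best.
Kim, Korolova, Rothblum and Yona \cite{KKRY20} argued that IF is too costly for individuals and that EF is too costly for the decision-maker.
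They proposed \emph{preference-informed individual fairness} (PIIF), under which $i$ must weakly prefer her distribution to \emph{some} distribution within distance $d(i,j)$ of $j$'s.
They proved that PIIF contains both notions and that one can optimize over it.
These results do not say how much room the relaxation creates.
Nor does their model limit supply, so the individuals in it can always be satisfied by giving each one her favorite outcome.

\paragraph{Accounting for scarcity.}
Consider a city that places $n$ students in $n$ summer jobs.
Its staff has matched each job with a suitable student.
An audit then finds that students with nearly identical records were given jobs of very different appeal, and the city decides to redistribute the jobs by lottery.
There are three demands on this lottery.
The auditor wants it to be fair.
Each employer wants its position filled, by a student who resembles the one it was promised.
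The students want no opportunity for a mutually beneficial trade to be wasted.

EF cannot satisfy the employers: if all students covet one job, all must have a chance at it, whatever their records.
IF fails for a less obvious reason.
If a student has a chance at a job, then similar students need a similar chance, and so do the students similar to them.
When records have many features, these circles grow so quickly that much of the probability ends up far from the intended student.
PIIF also constrains every similar pair, so one might expect it to spread the jobs just as widely.
We show that it never has to, and that the three demands can always be met together.

\subsection{This Work: Local Reallocation}

We start from an arbitrary \emph{baseline} $h$ that assigns an outcome to each individual.
We regard the outcome assigned to $g$ as an \emph{item}, located at $g$.
A \emph{reallocation} is a lottery over permutations of the items, so it respects every capacity that the baseline respects.
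An item $g$ that is given to $i$ has \emph{displacement} $d(i,g)$.
The largest displacement that can occur is the \emph{radius} of the reallocation.
Our question is:

\begin{center}
\parbox{0.85\textwidth}{\centering\emph{How large a radius is needed to make an arbitrary baseline fair,\\ and how large to make it both fair and efficient?}}
\end{center}

Distributions are compared in total variation, so the fairness constraint between $i$ and $j$ binds only if $d(i,j)<1$.
We call such a pair \emph{similar}, and we call a move between similar individuals a \emph{step}.
This fixes the unit of distance.

Full Pareto efficiency is incompatible with any bound on the radius, because two distant individuals may each want the other's item.
The decision-maker therefore chooses the range $\rho$ of the trades that it is willing to honor.
A reallocation is \emph{$\rho$-efficient} if there is no Pareto improvement in which each individual acquires only items located within distance $\rho$ of her.
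In particular, it is not Pareto dominated by the baseline or by any other reallocation of radius at most $\rho$, fair or unfair.
Table~\ref{tab:summary} gives the answers.

\begin{table}[ht]
\centering
\begin{tabular}{llc}
\toprule
Requirement & Preferences & Worst-case radius\\
\midrule
EF & either class & unbounded\\
IF & --- & $\Theta(\log n)$\\
PIIF & either class & $2$\\
PIIF and $\rho$-efficiency & stochastic domination & $\max\{\rho,1\}+1$\\
PIIF and $\rho$-efficiency & expected utility & $\rho+2$\\
\bottomrule
\end{tabular}
\caption{The radius needed to repair an arbitrary baseline. The last three entries are exact suprema over all instances.}
\label{tab:summary}
\end{table}

\subsection{Our Contributions}

In Section~\ref{sec:two}, we prove that every baseline has a PIIF reallocation in which each item moves at most two steps and the average displacement is at most $1$.
More generally, we determine the worst-case value of every convex nondecreasing cost of displacement.
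On a population described by $m$ binary features, this allows PIIF to give each item to someone who differs from its intended recipient in at most two features, where IF and EF need at least $m/4$ features on average.
The freedom that PIIF gives the decision-maker is thus not inherited from either of the notions that it relaxes.

In Section~\ref{sec:eff}, we prove our main theorem, which establishes the last two rows of Table~\ref{tab:summary}.
These cover the two preference classes for which \cite{KKRY20} give algorithms.
When all distances are zero, the theorem reduces to the classical facts that envy-free and efficient random assignments exist \cite{HZ79,BM01}.
For stochastic domination we give a polynomial-time algorithm.
For expected utilities we use a fixed point, and the search problem is PPAD-hard already when all distances are zero \cite{TV24}.
The matching lower bounds show that, for $\rho\ge1$, respecting the intensity of preferences costs exactly one more unit of radius.

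Kim et al.\ single out known preferences as their most demanding technical assumption, and ask whether preferences can be discovered online without compromising fairness.
In Section~\ref{sec:online}, we show that two-step fairness needs no exploration.
Each arriving individual chooses from a random menu, and the policy of every round is exactly PIIF.
With $k$ outcomes, the number of times that each is delivered never differs from the baseline's count by more than $k-1$.

\paragraph{Organization.}
Section~\ref{sec:prelim} gives the definitions, and Sections~\ref{sec:two}--\ref{sec:online} give the results and their proofs.
Section~\ref{sec:discuss} reviews related work, including the sources of our techniques, and examines our assumptions.

\section{Preference-Informed Reallocation}
\label{sec:prelim}

\paragraph{Preliminaries.}
Let $\X$ be a set of $n$ individuals and $\Cc$ a finite set of outcomes.
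A \emph{policy} is a map $\pi:\X\to\Delta(\Cc)$, and $D$ denotes total variation distance.
The metric $d:\X\times\X\to[0,\infty]$ is symmetric, vanishes on the diagonal and satisfies the triangle inequality.
Distinct individuals may be at distance $0$.
We write $B(i,t)=\{g:d(i,g)\le t\}$ and $x_+=\max\{x,0\}$.

In \cite{KKRY20}, distances are capped at $1$.
Such a metric should be replaced by the shortest-path metric of its graph of similar pairs.
This preserves all distances below $1$ and keeps the others at $1$ or more, so it changes no fairness constraint.

Each individual has a utility function $u_i:\Cc\to\R_{\ge0}$, extended linearly to distributions.
Her \emph{favorites} in a set are its elements of highest utility.
Under \emph{expected utility} (EU) preferences, $p\succeq_i q$ means $u_i(p)\ge u_i(q)$.
Under \emph{stochastic domination} (SD) preferences, it means $\Pr_{c\sim p}[u_i(c)\ge t]\ge\Pr_{c\sim q}[u_i(c)\ge t]$ for all $t$.
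Ties between outcomes are allowed throughout.

\begin{definition}[PIIF \cite{KKRY20}]
A policy $\pi$ is PIIF if for all $i,j\in\X$ there is $p^{i;j}\in\Delta(\Cc)$ with
\[
D(p^{i;j},\pi(j))\le d(i,j)\qquad\text{and}\qquad \pi(i)\succeq_i p^{i;j}.
\]
It is IF if $D(\pi(i),\pi(j))\le d(i,j)$ for all $i,j$, and EF if $\pi(i)\succeq_i\pi(j)$ for all $i,j$.
\end{definition}

We write SD-PIIF and EU-PIIF to indicate the preference class.
SD-PIIF implies EU-PIIF, and indeed implies PIIF for all preferences over lotteries that respect stochastic domination.
We use one result of \cite{KKRY20}: for both classes, the PIIF policies are the projection of a polytope given by polynomially many explicit linear inequalities.
In particular, they form a closed convex set.

An \emph{instance} consists of the data above and a baseline $h:\X\to\Cc$.
For $g\in\X$, \emph{item} $g$ is one unit of the outcome $h(g)$, and we abbreviate $u_i(h(g))$ to $u_i(g)$.

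\begin{definition}[Reallocation]
A reallocation is a doubly stochastic matrix $P=(P_{ig})_{i,g\in\X}$.
Its policy $\pi_P$ gives $i$ the outcome $h(g)$, where $g$ is drawn from row $i$.
We say that $i$ \emph{holds} $g$ if $P_{ig}>0$.
The \emph{radius} of $P$ is the largest $d(i,g)$ such that $i$ holds $g$.
For a function $\phi$, let
\[
\cost_\phi(P)=\frac1n\sum_{i,g:\,P_{ig}>0}P_{ig}\,\phi(d(i,g)).
\]
The case $\phi(x)=x$ is the \emph{average displacement}.
\end{definition}

By the Birkhoff--von Neumann theorem, $P$ is implemented by a lottery over permutations in which individuals receive only items that they hold.
We call $P$ PIIF, IF or EF when $\pi_P$ is.

\begin{definition}[$\rho$-efficiency]
A reallocation $P$ is \emph{$\rho$-efficient} if there is no reallocation $Q$ such that
\begin{itemize}
\item $Q_{ig}>P_{ig}$ only if $d(i,g)\le\rho$, and
\item $\pi_Q(i)\succeq_i\pi_P(i)$ for all $i$, with strict preference for some $i$.
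\end{itemize}
\end{definition}

\subsection{Certifying and refuting PIIF}

All of our constructions give each individual a lottery number $r$, uniform in $[0,1)$.
The next lemma says that PIIF holds if an advantage of $d(i,j)$ in this number is enough to remove $i$'s envy of $j$.

\begin{lemma}
\label{lem:shift}
Let $\pi(i)$ be the distribution of $c_i(r)$, where $c_i:[0,1)\to\Cc$ is measurable. Suppose that
\begin{equation}
\label{eq:shift}
u_i\big(c_i(r+d(i,j))\big)\ge u_i\big(c_j(r)\big)\qquad\text{whenever } r+d(i,j)<1 .
\end{equation}
Then $\pi$ is SD-PIIF.
In particular, this holds if $\sigma:\X\to\Cc$ is any map and $c_i(r)$ is a favorite of $i$ in $\sigma(B(i,r))$.
\end{lemma}

\begin{proof}
Let $\delta=\min\{d(i,j),1\}$.
Put $c(r)=c_j(r)$ for $r<1-\delta$ and $c(r)=c_i(r+\delta-1)$ otherwise, and let $p^{i;j}$ be the distribution of $c(r)$.
The functions $c$ and $c_j$ differ on a set of measure at most $\delta$, so $D(p^{i;j},\pi(j))\le\delta$.
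For every $r$ we have $u_i(c_i((r+\delta)\bmod 1))\ge u_i(c(r))$.
Since $(r+\delta)\bmod1$ is uniform, $\pi(i)$ stochastically dominates $p^{i;j}$.
The last assertion follows from $B(j,r)\subseteq B(i,r+d(i,j))$.
\end{proof}

Our lower bounds use PIIF only through the following inequalities. The first is the metric envy-freeness bound of \cite{KKRY20}.

\begin{lemma}
If $\pi$ is EU-PIIF, then for all $i,j$ with $d(i,j)<\infty$ and all nonempty $S\subseteq\Cc$,
\begin{align}
u_i(\pi(i))&\ge u_i(\pi(j))-d(i,j)\cdot(\max u_i-\min u_i),\label{eq:range}\\
u_i(\pi(i))&\ge \big(\pi(j)(S)-d(i,j)\big)\cdot\min_{c\in S}u_i(c).\label{eq:set}
\end{align}
\end{lemma}

\begin{proof}
We have $u_i(\pi(i))\ge u_i(p^{i;j})$, and $p^{i;j}$ arises from $\pi(j)$ by moving at most $d(i,j)$ probability mass.
This gives \eqref{eq:range}.
It also gives $p^{i;j}(S)\ge\pi(j)(S)-d(i,j)$, which implies \eqref{eq:set} because $u_i\ge0$.
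\end{proof}

\section{Displacement under IF, EF, and PIIF}
\label{sec:two}

We first set efficiency aside and ask only how close to the baseline a fair reallocation can be.

\begin{theorem}
\label{thm:two}
Every instance has an SD-PIIF reallocation $P$ with the following properties.
\begin{enumerate}
\item If $i$ holds $g$, then some individual $y$ has $d(i,y)<1$ and $d(y,g)<1$.
\item For every convex nondecreasing $\phi:[0,\infty)\to\R$,
\[\cost_\phi(P)\le\int_0^1\phi(2r)\,dr.\]
\end{enumerate}
In particular, the radius is less than $2$ and the average displacement is at most $1$.
\end{theorem}

\textbf{Intuition.}
By Lemma~\ref{lem:shift}, it is fair to let each individual take her favorite item within a random radius.
But then popular items are taken many times and unpopular ones are never taken.
We restore the balance by making each individual leave her own item in the place of the one that she takes.
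An unpopular item then stays on display until someone has nothing better to choose.
Each item makes one step when it is left and a second when it is taken.

\begin{figure}[ht]
\centering
\fbox{\parbox{0.88\textwidth}{
Each $y\in\X$ has a shelf that carries one item, initially a copy of item $y$.

In round $t$, when individual $i_t$ arrives:
\begin{enumerate}
\item Draw $r_t$ uniformly from $[0,1)$ and show her the shelves in $B(i_t,r_t)$.
\item She takes a favorite item $g_t$ among those shown, from some shelf $y_t$.
\item A new copy of item $i_t$ is put on shelf $y_t$.
\end{enumerate}
}}
\caption{The shelf process}
\label{fig:shelf}
\end{figure}

\begin{proof}
Run the process of Figure~\ref{fig:shelf} for $T$ rounds, with the arrivals $i_t$ independent and uniform in $\X$, and with ties broken by a fixed rule. Define
\[
P^T_{ig}=\frac1T\sum_{t=1}^T\Pr[g_t=g\mid i_t=i].
\]
The rows of $P^T$ sum to $1$. We show that any limit point $P$ of $P^T$, as $T\to\infty$, has the stated properties.

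\emph{Fairness.}
Fix the contents of the shelves at the start of round $t$.
By Lemma~\ref{lem:shift}, the map from $i$ to the distribution of the outcome that she would take is SD-PIIF.
The contents are independent of $i_t$, so the policy of $P^T$ is an average of such maps.
SD-PIIF is preserved by averages and limits.

\emph{Supply.}
The number of copies of $g$ that are taken equals one, plus the number of arrivals of $g$, minus the number of copies on the shelves at the end.
Its expectation is therefore within $n$ of $T/n$.
This expectation equals $\frac Tn\sum_iP^T_{ig}$.
Hence every column sum of $P^T$ is within $n^2/T$ of $1$, and $P$ is doubly stochastic.

\emph{Displacement.}
Let $r'_t$ be the radius drawn in the round in which the copy $g_t$ was put on its shelf, or $0$ if it is an initial copy.
Then $d(i_t,y_t)\le r_t<1$ and $d(y_t,g_t)\le r'_t<1$, which gives the first property.
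For the second, subtract a constant so that $\phi(0)=0$ and $\phi\ge0$. Then
\[
\sum_t\phi(d(i_t,g_t))\le\sum_t\phi(r_t+r'_t)\le\frac12\sum_t\phi(2r_t)+\frac12\sum_t\phi(2r'_t)\le\sum_t\phi(2r_t),
\]
where the last inequality holds because each copy is taken at most once.
Taking expectations and dividing by $T$ gives $\cost_\phi(P^T)\le\int_0^1\phi(2r)\,dr$, and the bound passes to $P$.
\end{proof}

\paragraph{Consequences for the decision-maker.}
Double stochasticity and the two-step property are linear constraints.
Adding them to the linear program of \cite{KKRY20} finds, in polynomial time, a two-step PIIF reallocation of average displacement at most $1$.
This reallocation serves many objectives at once.
Let $v(i,c)$ be the value of giving $c$ to $i$.
If $|v(i,c)-v(j,c)|\le\lambda\, d(i,j)$ for all $i,j,c$, then the loss relative to the baseline is at most $\lambda$ per individual.
If instead $v\ge0$ and $v(i,c)\le e^{\lambda d(i,j)}v(j,c)$, then every item keeps an $e^{-2\lambda}$ fraction of its value in every realization of the lottery.

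\subsection{The bound is optimal for every cost}

\begin{theorem}
\label{thm:tree}
For every continuous nondecreasing $\phi$ and every $\eps>0$, there is an instance in which every EU-PIIF reallocation $P$ satisfies
\[\cost_\phi(P)\ge\int_0^1\phi(2r)\,dr-\eps.\]
\end{theorem}

Taking $\phi(x)=(x-R)_+$ shows that no radius $R<2$ suffices for all instances, under either class of preferences.

\begin{proof}
Assume that $\phi(0)=0$.
Let $\X$ be the nodes of a complete $N$-ary tree of depth $m$ whose edges have length $1/m$.
Let $\Cc=\X$ and let $h$ be the identity.
Put $a_s=\phi(2(m-s)/m)$, so that $a_0\ge\dots\ge a_m=0$.
Set $u_i(g)=a_s$, where $s$ is the depth of the lowest common ancestor of $i$ and $g$.
If $i$ and $g$ are leaves, then $u_i(g)=\phi(d(i,g))$.

Let $\pi=\pi_P$, and let $V_s$ be the average of $u_i(\pi(i))$ over the nodes of depth $s$. Thus $V_0=a_0$.
Let $j$ have depth $s$, let $i$ be a child of $j$, and let $S_i$ be the subtree rooted at $i$.
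The functions $u_i$ and $u_j$ agree outside $S_i$, and $u_i$ takes values in $[a_{s+1},a_0]$.
By \eqref{eq:range},
\[
u_i(\pi(i))\ge u_j(\pi(j))-a_0\cdot\pi(j)(S_i)-\frac{a_0-a_{s+1}}m .
\]
The subtrees of the $N$ children of $j$ are disjoint, so averaging gives $V_{s+1}\ge V_s-a_0/N-(a_0-a_{s+1})/m$.
Summing over $s$,
\[
V_m\ge\frac1m\sum_{s=1}^m a_s-\frac{ma_0}N .
\]
At most $n/N$ individuals, and at most $n/N$ items, are not leaves.
Counting only pairs of leaves therefore gives $\cost_\phi(P)\ge V_m-2a_0/N$.
The quantity $\frac1m\sum_{s=1}^m a_s$ is a Riemann sum for $\int_0^1\phi(2r)\,dr$.
Choose $m$ large, and then $N$ large.
\end{proof}

\subsection{IF and EF are not local}

\begin{proposition}
Let $\X=\Cc=\{0,1\}^m$ and let $h$ be the identity.
Let $d(i,j)=|i-j|/2$ and $u_i(g)=|i-g|$, where $|i-j|$ is the Hamming distance.
Then every IF reallocation has average displacement at least $m/8$, and every EF reallocation has average displacement at least $m/4$.
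\end{proposition}

\begin{proof}
Let $H=2^{-m}\sum_{i,g}P_{ig}|i-g|$, which is twice the average displacement.
If $P$ is IF, then $\sum_g|P_{ig}-P_{jg}|\le1$ for each of the $m2^{m-1}$ edges $\{i,j\}$ of the cube.
For a fixed $g$, direct every edge away from $g$.
Vertex $i$ has $m-|i-g|$ outgoing and $|i-g|$ incoming edges, so
\[
\sum_{\text{edges }\{i,j\}}|P_{ig}-P_{jg}|\ge\sum_{i\to j}(P_{ig}-P_{jg})=\sum_iP_{ig}\,(m-2|i-g|).
\]
Summing over $g$ gives $m2^{m-1}\ge2^m(m-2H)$, that is, $H\ge m/4$.

If $P$ is EF, compare $i$ with its antipode $j$.
Since $u_i+u_j=m$, we get $u_i(\pi_P(i))\ge m-u_j(\pi_P(j))$.
Averaging over $i$ gives $H\ge m/2$.
\end{proof}

Average displacement is linear, so mixtures of IF and EF reallocations also need $\Omega(\log n)$.
For IF this order is tight.
Every $n$-point metric has a random partition into parts of diameter $O(\log n)$ that separates each pair $i,j$ with probability at most $d(i,j)$ \cite{Bar96}, and shuffling the items within each part is IF.
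For EF there is no bound in terms of $n$, as shown by two distant individuals who want the same item.

\section{Efficiency subject to PIIF}
\label{sec:eff}

The shelf process can leave gains from trade unrealized.
Executing the remaining trades afterwards does not help: a trade can make the neighbors of the traders envious, and compensating them sends items further away.
Fairness, efficiency and locality must be obtained together.

\begin{theorem}[Main theorem]
\label{thm:main}
Let $\rho\ge0$.
\begin{enumerate}
\item[(a)] With SD preferences, every instance has a PIIF and $\rho$-efficient reallocation of radius less than $\max\{\rho,1\}+1$. For rational inputs, one can be computed in polynomial time.
\item[(b)] With EU preferences, every instance has a PIIF and $\rho$-efficient reallocation of radius less than $\rho+2$.
\item[(c)] Neither bound can be replaced by a smaller number.
\end{enumerate}
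\end{theorem}

We certify efficiency by a local form of the first welfare theorem.
Prices $p\in\R^\X$ \emph{support} a nonnegative matrix $P$ if the following holds whenever $P_{ig}>0$ and $d(i,g')\le\rho$.
\begin{itemize}
\item For SD preferences: $u_i(g')\ge u_i(g)$ implies $p_{g'}\ge p_g$, and $u_i(g')>u_i(g)$ implies $p_{g'}>p_g$.
\item For EU preferences: $p_{g'}-p_g\ge w_i\,(u_i(g')-u_i(g))$, where $w_i>0$ depends only on $i$.
\end{itemize}

\begin{lemma}
\label{lem:prices}
A reallocation that is supported by some prices is $\rho$-efficient.
\end{lemma}

\begin{proof}
Suppose that $Q$ violates the definition, and let $Z=Q-P$.
Consider a nonzero row $Z_i$.
Its positive and negative parts have the same mass $m_i$.
Draw $g'$ from the normalized positive part and $g$ from the normalized negative part.
Then $P_{ig}>0$ and $d(i,g')\le\rho$, and $p\cdot Z_i=m_i\,\E[p_{g'}-p_g]$.

With EU preferences, $\E[u_i(g')-u_i(g)]\ge0$, strictly if $i$ strictly gains.
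With SD preferences, $u_i(g')$ stochastically dominates $u_i(g)$.
We may then couple the draws so that $u_i(g')\ge u_i(g)$ always, and the inequality is strict with positive probability if $i$ strictly gains.
In both cases $p\cdot Z_i\ge0$ for every $i$, and $p\cdot Z_i>0$ for some $i$.
This contradicts $\sum_iZ_i=0$.
\end{proof}

\subsection{Stochastic domination: eating with reserves}

\textbf{Intuition.}
As in the probabilistic serial mechanism \cite{BM01}, individuals consume probability shares of their favorite items.
Let $\tau_i$ be the amount that $i$ has yet to consume.
The reach of $i$ shrinks with $\tau_i$, and fairness will follow if no one gets more than $d(i,j)$ ahead of $j$.
The danger is that everything near $i$ is consumed before she is done.
To prevent this, we keep $\tau_i$ units of nearby items in reserve for her.
When others consume her reserve, she makes up for it by consuming too.
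If this forces her neighbors to keep pace, they pass some of their own reserves to her.
A share that is passed over distance $\delta$ goes to someone whose $\tau$ is smaller by $\delta$, so it travels a total distance of at most $1$ while in reserve.

\paragraph{The algorithm.}
Let $R=\max\{\rho,1\}$.
To handle ties, we postpone the choice among equally good items, as in \cite{KS06}.
A \emph{promise} $(i,F,e)$ entitles $i$ to $e\ge0$ units from the set of items $F$.
A \emph{fulfillment} of a list of promises splits the amount of each promise among its items, using at most one unit of each item in total.
The unused part of an item is its \emph{leftover}.
An item is \emph{free} if it has positive leftover in some fulfillment.
Adding promises can only shrink the set of free items.

Let $\tau_i$ be $1$ minus the total amount promised to $i$, and call $i$ \emph{active} if $\tau_i>0$.
A \emph{reserve} for a fulfillment is a nonnegative matrix $W$ whose row sums are the $\tau_i$ and whose column sums are the leftovers. Define
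\[
E(\tau)=\{(i,g):d(i,g)\le1-\tau_i\},\qquad
A_i=\{g:\ g\text{ is free and }d(i,g)<R+\tau_i\},
\]
except that $A_i=\emptyset$ when $i$ is not active. We maintain two invariants.
\begin{itemize}
\item[(I1)] $\tau_j-\tau_i\le d(i,j)$ for all $i,j$.
\item[(I2)] Some fulfillment has a reserve that vanishes outside $E(\tau)$.
\end{itemize}
Both hold for the empty list, with $W$ the identity matrix.
By (I2), the set $A_i$ is nonempty for every active $i$, because it contains the items in her reserve.
The algorithm is given in Figure~\ref{fig:eat}.

\begin{figure}[ht]
\centering
\fbox{\parbox{0.9\textwidth}{
Start with no promises. While someone is active, perform the following \emph{phase}.

\smallskip
For each active $i$, let $F_i$ be her set of favorites in $A_i$, and add a promise $(i,F_i,e_i)$.
Choose the amounts to maximize $\sum_ie_i$ subject to these constraints, in which $\tau'=\tau-e$ and $e_i=0$ for inactive $i$:
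\begin{enumerate}
\item[(C1)] $\tau'$ satisfies (I1);
\item[(C2)] the extended list has a fulfillment with a reserve that vanishes outside $E(\tau)$;
\item[(C3)] $d(i,g)\le R+\tau'_i$ for every active $i$ and every $g\in F_i$.
\end{enumerate}
At the end, output the matrix $P$ given by any fulfillment of all the promises.
}}
\caption{Eating with reserves}
\label{fig:eat}
\end{figure}

Constraint (C2) uses the \emph{old} set $E(\tau)$, so each phase is a linear program in $e$, the fulfillment and the reserve.
It is feasible with $e=0$, and it preserves the invariants because $E(\tau)\subseteq E(\tau')$.
Over time $E(\tau)$ can only grow, and each $A_i$ can only shrink.
The main point is that the algorithm cannot stall.

\begin{lemma}
\label{lem:progress}
In every phase, either $E(\tau)$ gains an element or some $A_i$ loses one.
\end{lemma}

\begin{proof}
Suppose that neither happens.
Then after the phase the same individuals are active, $E(\tau')=E(\tau)$, every item of every $F_i$ is still free, and the inequalities (C3) are strict.
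Fix the fulfillment and the reserve $W$ of the optimal solution.
We construct a better solution.

\emph{Whose reserve each individual draws on.}
Let $j$ be active and pick $g\in F_j$.
For items $a$ and $b$, draw an arc $a\to b$ if some promise uses a positive amount of $a$ and has $b$ in its set.
Let $S$ be the set of items reachable from $g$, including $g$.
Some item $b_j\in S$ has positive leftover.
Indeed, the promises that use an item of $S$ have their sets inside $S$.
If there were no leftover in $S$, their amounts would sum to $|S|$, so every fulfillment would exhaust $S$ and $g$ would not be free.

By shifting along a path from $g$ to $b_j$, we can increase $e_j$ by a small amount while reducing only the leftover of $b_j$, by the same amount.
Choose an individual $o(j)$ with $W_{o(j),b_j}>0$. She is active.

\emph{How much each individual consumes.}
For active $y$, let
\[
K(y)=\{j:\tau'_j=\tau'_y+d(j,y)\}.
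\]
This set contains $y$, and all of its members are active.
Consider the Markov chain on the active individuals that moves from $y$ to $o(j)$, with $j$ uniform in $K(y)$.
Let $\nu$ be a stationary distribution.
For a small $\gamma>0$, put $\omega_y=\gamma\nu_y/|K(y)|$.
For every active $y$ and every $j\in K(y)$, do the following simultaneously:
\begin{itemize}
\item increase $e_j$ by $\omega_y$ along the path above, and decrease $W_{o(j),b_j}$ by $\omega_y$;
\item move $\omega_y$ units of reserve from $j$ to $y$, in proportion to the original row $j$ of $W$.
\end{itemize}

\emph{Feasibility.}
Only positive entries of the fulfillment and of $W$ are decreased, so for small $\gamma$ all entries stay nonnegative.
The column sums of $W$ still equal the leftovers.
Row $y$ loses $\gamma\nu_y$ through the first operation, by stationarity, and receives $|K(y)|\,\omega_y=\gamma\nu_y$ through the second.
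It gives away through the second exactly as much as $e_y$ increases.
So the row sums are correct.
If a share of item $g$ moves from $j$ to $y$, then
\[
d(y,g)\le d(y,j)+d(j,g)\le(\tau'_j-\tau'_y)+(1-\tau'_j)=1-\tau'_y ,
\]
and hence $(y,g)\in E(\tau')=E(\tau)$. Thus (C2) holds.

For small $\gamma$, the inequalities (C3) and the strict inequalities of (C1) continue to hold.
Consider a tight one, $\tau'_j=\tau'_i+d(i,j)$.
If $i\in K(y)$, then $\tau'_j=\tau'_y+d(i,y)+d(i,j)\ge\tau'_y+d(j,y)$, so $j\in K(y)$ by (C1).
Therefore $e_j$ increases at least as much as $e_i$, and the inequality is preserved.

The new solution is feasible, and $\sum_ie_i$ has grown by $\gamma$. This contradicts optimality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By Lemma~\ref{lem:progress}, there are at most $2n^2$ phases.
Whether an item is free can be tested by a linear program.
All the programs have polynomial size and constraint coefficients in $\{0,\pm1\}$; the distances and the earlier promises enter only on the right-hand side.
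If we use vertex solutions, each phase multiplies the common denominator by at most $2^{\mathrm{poly}(n)}$.
The running time is therefore polynomial.

At the end, each individual has been promised one unit and there are $n$ items, so $P$ is doubly stochastic.
Every promise to $i$ involves only items at distance less than $R+1$ from her.

\emph{Fairness.}
Let $\tau^a$ be the value of $\tau$ after phase $a$.
Define $g_i:[0,1)\to\X$ by dividing the interval $[\tau_i^a,\tau_i^{a-1})$ among the items that fulfill the promise made to $i$ in phase $a$.
Then row $i$ of $P$ is the distribution of $g_i(r)$.
We verify \eqref{eq:shift} for $c_i=h\circ g_i$.

Let $\delta=d(i,j)$, let $r+\delta<1$, and let $g=g_j(r)$.
Choose the phases $a$ and $b$ with $\tau^a_j\le r<\tau_j^{a-1}$ and $\tau_i^b\le r+\delta<\tau_i^{b-1}$.
By (I1), $\tau^a_i\le\tau^a_j+\delta\le r+\delta$, so $b\le a$.
Item $g$ is free at the start of phase $a$, and hence at the start of phase $b$.
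By (C3),
\[
d(i,g)\le\delta+R+\tau_j^a\le R+r+\delta<R+\tau_i^{b-1}.
\]
So $g\in A_i$ at the start of phase $b$.
Since $g_i(r+\delta)$ is a favorite in that set, \eqref{eq:shift} holds, and Lemma~\ref{lem:shift} applies.

\emph{Efficiency.}
All items are free at the start and none is free at the end.
Let $p_g=-a$ if $g$ ceases to be free in phase $a$.
Suppose that $i$ holds $g$ through the promise $(i,F,e)$ made in phase $a$, that $d(i,g')\le\rho$, and that $u_i(g')\ge u_i(g)$.
If $g'$ is not free at the start of phase $a$, then $p_{g'}>p_g$.
Otherwise $g'\in A_i$ at that time, so $u_i(g')=u_i(g)$ and $g'\in F$.

In the latter case, suppose that $g'$ is still free after some phase $b\ge a$.
The promises of the first $b$ phases have a fulfillment with leftover at $g'$.
They also have a fulfillment in which $(i,F,e)$ uses $g$, namely the restriction of the final one.
In the average of the two, we can shift a little of this promise from $g$ to $g'$.
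So $g$ is also free after phase $b$, and it follows that $p_{g'}\ge p_g$.
Thus $p$ supports $P$, and Lemma~\ref{lem:prices} completes the proof.
\end{proof}

\paragraph{Two special cases.}
Suppose that preferences over items are strict.
If all distances are $0$, then (I1) makes everyone consume at the same speed, and the algorithm is probabilistic serial.
If all distances between distinct individuals are $1$, then each active individual has only her own item in reserve, and the algorithm is top trading cycles \cite{SS74} with $h$ as the endowment.

\subsection{Expected utility: a market with local reference prices}

\textbf{Intuition.}
Efficiency for expected utilities requires that individuals can trade one risk against another, so we use an artificial currency, as in \cite{HZ79}.
Equal budgets do not keep items near their origins.
Budgets equal to the value of one's own item preserve the unfairness of the baseline.
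We give everyone the same budget, but charge only for the amount by which an item's price exceeds the lowest price nearby.
As the lottery number $r$ grows, the ball in which one may shop grows, and the ball that determines the lowest price shrinks.
Both changes favor the shopper, which will let $i$ imitate $j$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Fix $\eta>0$. For prices $p\in[0,n/\eta]^\X$ and $r\in[0,1)$, define the \emph{reference price} and the \emph{fee}
\[
\ell_i(r)=\min\{p_g:g\in B(i,\rho+1-r)\},\qquad f_i(r,g)=(p_g-\ell_i(r))_+ .
\]
A \emph{plan} for $i$ assigns to each $r$, measurably, a distribution $\xi(r)$ over the items of $B(i,\rho+1+r)$.
Its \emph{bundle} is $x=\int_0^1\xi(r)\,dr$, and its fee is $f=\int_0^1\sum_g\xi_g(r)f_i(r,g)\,dr$.
A plan is \emph{optimal} if it maximizes $u_i(x)-\eta f$ subject to $f\le1$.
Let $\mathcal D_i(p)$ be the set of bundles of optimal plans.

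Up to finitely many points, $[0,1)$ splits into finitely many intervals on which both balls $B(i,\rho+1\pm r)$ are constant.
These intervals do not depend on $p$.
Averaging a plan over each interval changes neither its bundle nor its fee.
So the choice of a plan is a finite linear program over a fixed polytope, with the one extra constraint $f\le1$, and its coefficients are continuous in $p$.
That constraint is strictly feasible, since always choosing a cheapest item of $B(i,\rho+1-r)$ has fee $0$.
The feasible set is therefore continuous in $p$.
By Berge's maximum theorem, $\mathcal D_i$ has a closed graph, and its values are nonempty and convex.

\emph{Approximate clearing.}
For a profile of bundles $x=(x_i)$, let $z_g=\sum_ix_{ig}-1$.
By Kakutani's theorem, there are $p$ and $x$ such that $x_i\in\mathcal D_i(p)$ for all $i$, and $p$ maximizes $p\cdot z$ over $[0,n/\eta]^\X$.
Since $\ell_i(r)\le p_i$, we have $p_g\le p_i+f_i(r,g)$, and hence $p\cdot x_i\le p_i+1$. Therefore
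\[
\frac n\eta\sum_g(z_g)_+=p\cdot z=\sum_i(p\cdot x_i-p_i)\le n .
\]
As $\sum_gz_g=0$, this gives $|z_g|\le\eta$ for every $g$.

\emph{Approximate fairness.}
Let $\delta=d(i,j)<1$, and let $\xi$ be an optimal plan of $j$ with bundle $x_j$.
For $r\ge\delta$,
\[
B(j,\rho+1+(r-\delta))\subseteq B(i,\rho+1+r),\qquad B(i,\rho+1-r)\subseteq B(j,\rho+1-(r-\delta)).
\]
The first inclusion allows $i$ to use $\xi(r-\delta)$ at $r$.
The second gives $\ell_i(r)\ge\ell_j(r-\delta)$, so she pays no more for it than $j$ does.
Completing this with items of fee $0$ for $r<\delta$ gives a plan for $i$ with fee at most $1$.
Its bundle $x^{i;j}$ satisfies $D(x^{i;j},x_j)\le\delta$.
By optimality, $u_i(x_i)\ge u_i(x^{i;j})-\eta$.

\emph{Supporting prices.}
By linear programming duality, there is $\lambda_i\ge0$ such that an optimal plan of $i$ maximizes $u_i(x)-(\eta+\lambda_i)f$ over all plans.
Let $w_i=1/(\eta+\lambda_i)$.
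If $x_{ig}>0$, then for some $r$ the item $g$ maximizes $w_iu_i(\cdot)-f_i(r,\cdot)$ over $B(i,\rho+1+r)$.
If $d(i,g')\le\rho$, then $g'\in B(i,\rho+1-r)$, so $f_i(r,g')=p_{g'}-\ell_i(r)$.
Also $f_i(r,g)\ge p_g-\ell_i(r)$. Hence
\[
w_i(u_i(g')-u_i(g))\le f_i(r,g')-f_i(r,g)\le p_{g'}-p_g ,
\]
and $p$ supports the matrix $x$.

\emph{The limit.}
Let $\eta\to0$ along a sequence on which $x$ and all the $x^{i;j}$ converge, and let $P$ be the limit of $x$.
Then $P$ is doubly stochastic, and its radius is less than $\rho+2$.
The limits of the $x^{i;j}$, mapped to outcomes by $h$, witness PIIF for the similar pairs; the other pairs are unconstrained.
The prices need not converge.
However, far enough along the sequence, $P_{ig}>0$ implies $x_{ig}>0$ for all $i,g$, and then the prices that support $x$ also support $P$.
By Lemma~\ref{lem:prices}, $P$ is $\rho$-efficient.
\end{proof}

\subsection{Both radii are optimal}

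\begin{proof}[Proof of Theorem~\ref{thm:main}(c) for SD preferences]
Theorem~\ref{thm:tree} gives the lower bound $2$, so it remains to prove the lower bound $\rho+1$.
Fix $\eps\in(0,1)$ and an integer $N>1/\eps$.
On the real line, put a group $G$ of $N$ individuals at $0$, a group $G'$ of $N$ individuals at $\rho$, and one individual $z$ at $-(1-\eps)$.
The members of $G\cup\{z\}$ have baseline outcome $\alpha$ and value only $\beta$.
The members of $G'$ have baseline outcome $\beta$ and value only $\alpha$.

Consider a PIIF reallocation of radius less than $\rho+1-\eps$.
Then $z$ never receives $\beta$.
By \eqref{eq:set}, each member of $G$ receives $\beta$ with probability at most $1-\eps$.
So $G$ holds at least $\eps N>1$ units of $\alpha$, and some member of $G$ holds an item of $G$.
Also, some member of $G'$ holds an item of $G'$.
These two individuals both gain by exchanging shares over distance $\rho$, so the reallocation is not $\rho$-efficient.
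\end{proof}

\textbf{Intuition.}
Under PIIF alone, one individual's claim to a good outcome fades out within distance $1$.
Efficiency for expected utilities can renew such a claim.
It forces a cautious individual to exchange a small chance of a good outcome for a large chance of a slightly worse one, and her neighbor then has a claim to the latter.
We pass a claim down a chain in this way until it reaches a group that is too large to be served.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c) for EU preferences]
Fix $\eps\in(0,1/2]$. Put
\[
\theta=\eps/2,\qquad m=\lceil2\rho\rceil+1,\qquad N=\lceil1/\theta\rceil,\qquad T=\lceil4/\theta\rceil,
\]
and let $H$ be a large integer.
The metric space is a star with $N$ \emph{legs} of length $\rho+1-\eps$.
Positions on a leg are measured from its outer end.
There is one outcome of \emph{grade} $0$, called gold, and each leg has its own outcomes of grades $1,\dots,m+1$.
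The individuals are as follows.
\begin{itemize}
\item One individual $z$ is at the center. Her baseline outcome is gold, and her utility is constant.
\item On each leg, for $s=1,\dots,m$, there are $T$ \emph{stage-$s$} individuals at position $\rho(m+1-s)/m$. Their baseline outcome is gold. They have utility $\theta$ for their leg's outcome of grade $s$, utility $0$ for their leg's outcomes of grade greater than $s$, and utility $1$ for every other outcome.
\item At position $0$ of each leg are the \emph{residents}. For $s=1,\dots,m$, there are $mT+2$ residents whose baseline is the leg's outcome of grade $s$, and there are $H$ whose baseline is its outcome of grade $m+1$. Residents have utility $1$ for gold, utility $(\theta/2)^s$ for their leg's outcome of grade $s\le m$, and utility $0$ otherwise.
\end{itemize}
Any two individuals on the same leg are within distance $\rho$.
Suppose that $P$ is PIIF and $\rho$-efficient, with radius less than $\rho+2-2\eps$.
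A resident is at distance at least $\rho+2-2\eps$ from everyone on the other legs.
Hence an item that is not gold can be held only on its own leg or by $z$.
Call an item \emph{foreign} to a leg if it is not located on that leg.

\emph{Step 1: we may assume that each leg holds at most one unit of foreign items.}
Form a weighted digraph on the $N$ legs and $z$, in which the arc $a\to b$ carries the mass of the items of $a$ that are held in $b\ne a$.
Since $P$ is doubly stochastic, the weights form a circulation.
Suppose that some directed cycle avoids $z$.
Then there are legs $a_t$, indexed cyclically, with items $g_t$ and individuals $i_t$ on $a_t$, such that $i_{t+1}$ holds $g_t$.
All of these items are gold.
Let $\gamma=\min_tP_{i_{t+1},g_t}$, and let each $i_{t+1}$ give up $\gamma$ of $g_t$ and receive $\gamma$ of $g_{t+1}$.

This exchange leaves the policy unchanged and increases only entries within a leg.
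It therefore preserves PIIF, the bound on the radius, and $\rho$-efficiency, because any improvement on the new matrix would be an admissible improvement on the old one.
It also reduces the number of positive entries between different legs.
After finitely many exchanges, every cycle passes through $z$.
The circulation is then a sum of simple cycles of total weight at most $1$, as required.

\emph{Step 2: a claim is renewed at each stage.}
Fix a leg such that $z$ holds at most $1/N\le\theta$ units of its items that are not gold.
From now on, grades refer to gold and to the outcomes of this leg.
For each $s$, choose a stage-$s$ individual $j_s$ on this leg who holds at most $1/T\le\theta/4$ units of foreign items. We claim:
\begin{equation}
\label{eq:renew}
\text{if $j_s$ has utility at least $\theta$, then her grade is at most $s$ with probability at least $3/4$.}
\end{equation}
Suppose instead that her grade exceeds $s$ with probability more than $1/4$.
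Then she holds an item $g^-$ of the leg with grade greater than $s$.
Foreign items and items of grade $s$ together give her utility less than $\theta/4+3\theta/4$.
So she also holds an item $g^+$ of the leg with grade less than $s$.
Of the $mT+2$ units of grade $s$, at most $mT+1$ are held by stage individuals or by $z$.
So some resident of the leg holds an item $g$ of grade $s$.

For a small $\gamma>0$, let the resident give $j_s$ the amount $\gamma$ of $g$, in return for $\theta\gamma$ of $g^+$ and $(1-\theta)\gamma$ of $g^-$.
The utility of $j_s$ is unchanged.
The resident gains at least $\gamma\big(\theta(\theta/2)^{s-1}-(\theta/2)^s\big)>0$.
This trade takes place within the leg, which contradicts $\rho$-efficiency and proves \eqref{eq:renew}.

\emph{Step 3: the claim reaches the residents.}
With probability at least $1-\theta$, individual $z$ receives an outcome that is worth $1$ to $j_1$.
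Since $d(j_1,z)=1-\eps$, inequality \eqref{eq:set} gives $j_1$ utility at least $\eps-\theta=\theta$.
Consecutive stages are at distance $\rho/m\le1/2$.
So if $j_s$ has utility at least $\theta$, then \eqref{eq:renew} and \eqref{eq:set} give $j_{s+1}$ utility at least $3/4-1/2\ge\theta$.
By induction, $j_m$ receives a grade of at most $m$ with probability at least $3/4$.

The residents of the leg are within distance $1/2$ of $j_m$.
By \eqref{eq:set}, each of them has utility at least $\frac14(\theta/2)^m$.
But their total utility is at most the number of items of grade at most $m$, which does not depend on $H$.
This is a contradiction for large $H$.
Since $\eps$ can be arbitrarily small, no radius below $\rho+2$ suffices.
\end{proof}

\section{Online Allocation with Unknown Preferences}
\label{sec:online}

Suppose now that individuals arrive one at a time, in any order and possibly repeatedly, and that the decision-maker does not know their preferences.
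The \emph{policy of a round} maps each individual to the distribution that she would receive if she arrived in that round, given the history.

The shelf process already works in this model.
It only displays menus, the policy of every round is SD-PIIF, and the items delivered differ from those of the baseline in at most $n$ units, however long it runs.
The last guarantee is weak when $\X$ is a huge space of feature vectors.
If the decision-maker cares about the total use of each outcome, as an advertising platform with contracted numbers of impressions does, then the dependence on $\X$ can be removed.

\begin{theorem}
\label{thm:online}
Let $|\Cc|=k$.
There is an online mechanism that uses only $d$, $h$ and past choices, and lets each arriving individual pick a favorite from a random menu, with the following guarantees for all preferences and all arrival sequences.
\begin{enumerate}
\item The policy of every round is SD-PIIF.
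\item Each individual receives the baseline outcome of someone at most two steps from her.
\item At all times, the number of deliveries of each outcome is within $k-1$ of the number that the baseline would have made.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $z_c$ be the number of deliveries of $c$ so far, minus the number that the baseline would have made.
At the start of a round, let $\sigma(y)$ be an outcome that minimizes $z_c$ over $\{h(g):d(y,g)<1\}$, for each $y\in\X$.
When $i$ arrives, draw $r$ uniformly from $[0,1)$ and offer her the menu $\sigma(B(i,r))$.
The first guarantee follows from Lemma~\ref{lem:shift}, and the second holds by construction.

The third follows the analysis of the greedy rule for the carpool problem \cite{FW83,AANRSW98}.
Individual $i$ picks an outcome $c=\sigma(y)$ with $d(y,i)<1$, so $z_c\le z_{h(i)}$.
The round then adds $1$ to $z_c$ and subtracts $1$ from $z_{h(i)}$.
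Let $b(s)=s(k-s)$.
We show that the inequalities $\sum_{a\in S}z_a\le b(|S|)$, for $S\subseteq\Cc$, are preserved.

All the quantities are integers.
So the inequality for a set $S$ of size $s$ can be broken only if it was tight, $c\in S$ and $h(i)\notin S$.
In that case, the inequalities for $S\setminus\{c\}$ and $S\cup\{h(i)\}$ give
\[
z_c\ge b(s)-b(s-1)=k-2s+1,\qquad z_{h(i)}\le b(s+1)-b(s)=k-2s-1,
\]
which contradicts $z_c\le z_{h(i)}$.
Since $\sum_az_a=0$, the inequalities for $\{a\}$ and $\Cc\setminus\{a\}$ give $|z_a|\le k-1$ for every outcome $a$.
\end{proof}

An individual who appears only once has no influence on her menu, so she has no reason to pick anything other than a favorite.

\section{Discussion}
\label{sec:discuss}

We close by placing the results among earlier ones and by describing what they leave open.

\subsection{Further related works}

The closest results on fairness together with efficiency come from the theory of random assignment.
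Hylland and Zeckhauser \cite{HZ79} and Bogomolnaia and Moulin \cite{BM01} obtain envy-freeness and efficiency with no metric and no baseline.
Yu and Zhang \cite{YZ20} start from fractional endowments and trade them efficiently, with envy bounded by differences in endowments.
Such a bound is useful when the starting point is already individually fair, whereas our baseline is arbitrary.
The use of balance equations to set trading speeds, as in Lemma~\ref{lem:progress}, is familiar from that work and from other fractional versions of top trading cycles.
We add the constraint (I1) and the passing of reserves, which together produce fairness at a bounded radius.
Echenique, Miralles and Zhang \cite{EMZ21} study pseudo-markets with constraints and with incomes that combine the value of an endowment with a common allowance.
Our clearing argument is of this standard kind; the new ingredient is the pair of growing and shrinking balls.

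Within algorithmic fairness, Karni, Rothblum and Yona \cite{KRY22} construct PIIF matchings that are approximately stable when all distances are $0$ or $1$, and exhibit barriers for general metrics.
Chawla, Ilvento and Jagadeesan \cite{CIJ20} and Chawla and Jagadeesan \cite{CJ22} compare fair ad auctions with the unconstrained optimum, in a model without capacities.
En, Faenza, Lodi and Mu\~noz \cite{EFLM26} allow capacities and bound the price of a Lipschitz constraint on a single number, the expected value of each agent's assignment.
They retain a fraction of a given objective and may leave agents unassigned.
They also give an online algorithm that is fair within each batch of arrivals.
Petersen et al.\ \cite{PMSY21} post-process predictors for IF.
None of these works bounds how far each item must move.
In fair division, envy has been restricted to the edges of a graph \cite{AKP17}, and the distance to a fair allocation has been measured by the number of goods that change hands \cite{BDIJPS26}.

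Balls of random radius are a standard tool for partitioning metric spaces \cite{Bar96}.
It is also known that set-valued Lipschitz maps can be better behaved than point-valued ones \cite{Lin64}.
This is one way to understand the gap between IF and PIIF.
IF must select outcomes in a Lipschitz manner.
PIIF needs only the menus to vary in a Lipschitz manner, and leaves the selection to the individual.

\subsection{Revisiting the assumptions}

First, we measure the decision-maker's loss in the same metric that defines fairness.
This is appropriate when similar individuals are similarly useful to it.
A decision-maker who sharply distinguishes between individuals at distance $0$ may lose a great deal under any of the three fairness notions.
Nor can we promise that everyone prefers the reallocation to the baseline: of two identical individuals with one desirable item, the one who had it must share it.

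Second, we use total variation distance and a single metric.
Our reallocations are PIIF in the multiple-task setting of \cite{DI19,KKRY20}, with probabilities compared by absolute difference, whenever every task's metric is at least $d$.
We do not give a guarantee that measures each item's displacement in the metric of its own task.

Third, the efficient reallocations of Theorem~\ref{thm:main} take preferences as input and are not strategyproof in general.
This is unavoidable even when all distances are zero \cite{BM01}.
The online mechanisms need no reports, but they do not guarantee efficiency, and they compare individuals within a round only.
We leave open whether an exactly strategyproof mechanism for a fixed finite population can achieve PIIF with a constant radius.

\end{document}
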